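# Sharp Capacity and Stable Sub-Networks of Minimum-Norm Deep ReLU Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Frobenius-norm bounds assign a sample complexity of order $B^{2L}$ to a depth-$L$ ReLU network whose layers have norm $B$. For homogeneous binary classifiers these bounds are vacuous once the depth exceeds the logarithm of the sample size, even at the minimum-norm solution. We determine the correct quantity. For $B\ge\sqrt2$, the number of points that such networks can shatter with unit margin is $D=(B^2-1)^L$, up to a factor polylogarithmic in $D$, with no further dependence on depth, width or input dimension.

We prove this by showing that every such network that fits its training set contains an early-exit sub-network of depth $O(\log D)$ with test error $\tilde O(D/n)$. The same bound holds for the confident errors of the full network. For minimum-norm interpolants of a bounded-norm teacher, the sub-network is algorithmically stable at a rate independent of the depth. When the inputs have a bias coordinate, it attains the minimax rate of the teacher class, up to logarithms, at every depth above the teacher's. We also show that the uniform bound fails for the sign of the full network.

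## 1 Introduction

**Background and motivation.** Minimum-norm solutions are a standard idealization of training with weight decay. They are also the global optima of the margin problem whose stationary points attract gradient flow on homogeneous networks (Lyu and Li, 2020). Excess width is known to be harmless for such solutions (Neyshabur et al., 2015; Golowich et al., 2018). Whether excess depth is harmless is much less clear.

El Harzli et al. (2026) approached this question through algorithmic stability. They proposed that a trained network becomes stable in its first few layers, and studied when later layers preserve this property. Their bound assumes a stable sub-network and a nearly rank-one layer, and it grows exponentially with the depth $L$. They left open whether a stable sub-network exists, and whether the exponential factor can be lowered to the $B^L$ of Rademacher analysis.

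Even $B^L$ is too large. A homogeneous network that takes both values $\pm1$ on the unit ball has a product of Frobenius norms of at least $2^{L/2-1}$ (Appendix A). So every bound of the form $B^L/\sqrt n$ is vacuous for $L\ge\log_2 n+2$, however simple the data. The Rademacher complexity of the class really is this large, because of networks with one neuron per layer. Those networks, however, predict only one label.

**Technical contributions.** We show that classification is governed by $D=(B^2-1)^L$. In effect, every layer spends one unit of squared norm on carrying a second label. The difference matters at minimum-norm solutions, where $B^2=2+O(1/L)$: there $B^{2L}$ grows like $2^L$, while $D$ stays bounded.

The main difficulty is that bounded $D$ does not bound the activations or the Lipschitz constant. Three arguments replace such bounds:

- a weighted area spanned by two activations cannot increase from one normalized layer to the next, and it stays bounded below for examples with opposite labels;
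- this forces all but $O(\log D)$ layers to have rank nearly two, so that after $O(\log D)$ layers the data are concentrated along $O(D)$ rays; and
- the early layers admit a width-free description of $\tilde O(D)$ bits. It is accurate for an input until its activation becomes small, and a small activation already identifies the label.

**Paper organization.** Section 2 fixes notation. Section 3 states the results and derives them from five lemmas. The appendix contains further implications, related work and the proofs of the lemmas.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $[0,z]$ for the segment from $0$ to $z$, and $s_1(V)\ge s_2(V)\ge\cdots$ for singular values, padded with zeros. The symbol $\log$ denotes the base-two logarithm. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

**Neural networks.** Let $\sigma$ be the ReLU. A network of depth $L\ge2$ has parameters $\theta=(W_1,\dots,W_L)$, arbitrary finite widths, and scalar output
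$$N(x;\theta)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)).$$
Inputs lie in the unit ball $\mathcal X$ of a Euclidean space of any dimension. The network *fits* $(x,y)\in\mathcal X\times\{\pm1\}$ if $yN(x;\theta)\ge1$. It is *two-sided* if it fits some point of $\mathcal X$ with label $+1$ and some point with label $-1$.

**Complexity.** For $D\ge1$, put $B^2=1+D^{1/L}$, so that $D=(B^2-1)^L$, and let
$$\Theta_L(D)=\Big\{\theta:\ \prod_{l=1}^L\|W_l\|_F\le B^L\Big\}.$$
By homogeneity, these networks compute the same functions as those with $\|W_l\|_F\le B$ for all $l$. Let $D(\theta)$ be the least $D\in\{1,2,4,\dots\}$ with $\theta\in\Theta_L(D)$.

**Normalized layers.** Given $D$ and $L$, set
$$t=D^{-1/L}\in(0,1],\qquad b^2=(1+t)\,t^{-t/(1+t)}.$$
Since $\log b^2$ is the binary entropy of $t/(1+t)$, we have $1<b^2\le2$. Also $(b/B)^{1+t}=\sqrt t$.

Take $\theta\in\Theta_L(D)$ with nonzero layers. Rescale the layers to equal Frobenius norms without changing $N$, and then multiply each by $b/B$. This gives matrices $V_l$ with $\|V_l\|_F\le b\le\sqrt2$. Define
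$$h_0(x)=x,\qquad z_l(x)=V_lh_{l-1}(x),\qquad h_l(x)=\sigma(z_l(x)).$$
Then $z_L=\gamma N$, where $\gamma^{1+t}=D^{-1/2}$.

**Training set and minimum-norm solutions.** The training set $S$ consists of $n$ independent examples from a distribution on $\mathcal X\times\{\pm1\}$. Resampling the $i$-th example gives $S^{(i)}$. For a fixed depth $L$ and width $d$, a *minimum-norm interpolant* minimizes $\|\theta\|^2=\sum_l\|W_l\|_F^2$ subject to $N(x_i;\theta)=y_i$ for all $i$. A *maximum-margin network* minimizes the same objective subject to fitting $S$. We omit routine measurability qualifications.

**Algorithmic stability.** Following Kutin and Niyogi (2002) and El Harzli et al. (2026), a rule $S\mapsto F_S$ is *$\beta$-uniformly $\epsilon$-stable* if
$$\mathbb P\big(|F_S(x)-F_{S^{(i)}}(x)|\le\epsilon\big)\ge1-\beta$$
for every $i$, where $x$ is an independent test input.

## 3 From bounded norm to a stable sub-network

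Our only assumption on the data is the existence of a teacher. It is used only in Main result 5.

**Assumption 1 (Bounded-norm teacher).** Some network $\theta^*$ of depth $L^*$ and width $d^*$, with $\prod_l\|W^*_l\|_F\le P$, satisfies $N(x;\theta^*)=y$ almost surely. For maximum-margin networks it suffices that $yN(x;\theta^*)\ge1$ almost surely.

The sub-network depends on the following scales, where $C_0$ is a universal constant fixed in Appendix C.3:
$$k=\min\{L,\lceil C_0\log(2D)\rceil\},\qquad \delta=\frac1{2\sqrt D},\qquad \tau^{1+t}=\frac{\delta}{300},\qquad \rho(r)=\frac{\tau^{1+t}}{\max(r,\tau)^t}.$$
The *neighborhood* of a vector $z$ is
$$K(z)=\{z':\ \operatorname{dist}(z',[0,4z])\le10\rho(|z|)\}.$$

**Definition 2 (Early-exit sub-network).** Let $\theta\in\Theta_L(D)$ be two-sided and fit $S$. Let $\ell(x)$ be the first $l\le k$ with $|z_l(x)|<\tau$, or $k$ if there is none. The sub-network $F_{\theta,S}(x)$ is the label of any example $(x',y')\in S$ with
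$$z_{\ell(x)}(x')\in K\big(z_{\ell(x)}(x)\big),$$
and it is $0$ if there is no such example. If $\theta$ fits $S$ but is not two-sided, $F_{\theta,S}$ is the constant training label. Unless $D$ is specified, we take $D=D(\theta)$.

The sub-network reads at most $k$ layers and requires no retraining. By Lemma 9(b) below, all eligible examples have the same label. Since $z\in K(z)$, the same lemma shows that $F_{\theta,S}$ is correct on $S$ and that
$$yN(x;\theta)\le-1\quad\Longrightarrow\quad F_{\theta,S}(x)\ne y.\tag{1}$$
The output $0$ always counts as an error.

**Main result 3 (Capacity).** Let $L\ge2$, $B\ge\sqrt2$ and $D=(B^2-1)^L$. Let $\mathrm{VC}(B,L)$ be the largest number of points in a Euclidean unit ball such that every labeling of them is fitted by some depth-$L$ network with all $\|W_l\|_F\le B$. Then
$$\lfloor D/16\rfloor\ \le\ \mathrm{VC}(B,L)\ \le\ C\,D\log^{14}(2D).$$

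For example, $B^2=3$ gives a capacity of $2^L$ rather than $3^L$, up to polynomial factors in $L$. For $B^2=2+a/L$ we have $D\le e^a$ at every depth.

**Main result 4 (Generalization).** Fix $L$, a data distribution and $\beta\in(0,1)$, and let
$$\mathcal R(D)=C\,\frac{D\log^{14}(2nD)+\log(1/\beta)}{n}.$$
With probability at least $1-\beta$, every depth-$L$ network $\theta$ that fits $S$ satisfies
$$\mathbb P_{x,y}\big(F_{\theta,S}(x)\ne y\big)\le\mathcal R\big(D(\theta)\big)$$
and, for every $\mu\in(0,1]$,
$$\mathbb P_{x,y}\big(yN(x;\theta)\le-\mu\big)\le\mathcal R\big(2D(\theta)/\mu^4\big).$$

**Main result 5 (A stable sub-network at every depth).** Under Assumption 1, take any depth $L>L^*$ and width $d>d^*$. Let $\hat\theta$ be any minimum-norm interpolant or maximum-margin network. Put
$$D^*=\max\{1,\,4^{1-L^*}P^4\}.$$
If one input coordinate equals a constant $c_0>0$ almost surely, one may instead put $D^*=4P^2/c_0^2$.

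Then $F_{\hat\theta,S}$ has expected test error at most $\beta/2$ and is $\beta$-uniformly $0$-stable, where
$$\beta=C\,\frac{D^*\log^{14}(2nD^*)}{n}.$$
Conversely, for $c_0=1/\sqrt2$ and $P\ge10$, every learning rule has expected error at least $c\min\{1,P^2/n\}$ on some such distribution with $L^*=d^*=2$.

The student's depth and width do not appear in these bounds. With a bias coordinate, the rate $\tilde O(P^2/n)$ is the best that a learner could guarantee if it were told $P$.

Main result 4 allows the full network to make errors with outputs close to zero. The last result shows that this exception is necessary.

**Main result 6 (Failure without an early exit).** For every $n$ there is a distribution satisfying Assumption 1 with $L^*=2$ and $P=3$ such that the following holds. For every $L\ge2\lceil\ln^2(n+1)\rceil+3$ and every training set of size $n$, some $\theta\in\Theta_L(25)$ interpolates the training set and has
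$$\mathbb P_{x,y}\big(yN(x;\theta)<0\big)\ge3/8.$$

By Main result 4, the sub-networks of these same networks have error $\tilde O(1/n)$.

### 3.1 Proof of the main results

#### 3.1.1 Stability with an early exit

All the upper bounds follow from one combinatorial statement.

**Theorem 7.** Fix $L\ge2$, $D\ge1$ and labeled points $(x_i,y_i)_{i\in[n]}$. There is a family $\mathcal E$ of subsets of $[n]$ with
$$\log|\mathcal E|\le CD\log^{14}(2nD)$$
and the following property. Whenever $\theta\in\Theta_L(D)$ fits the examples indexed by a nonempty set $J$, some $E\in\mathcal E$ satisfies
$$J\subseteq E\subseteq\{i:\ F_{\theta,J}(x_i)=y_i\}.$$

**Some proof ideas.** An encoder who knows $\theta$ and $J$ sends a short message to a decoder who knows only $L$, $D$ and the labeled points. The decoder simulates the first $k$ layers with noise. We measure the effect of the noise by
$$\psi(h;h')=|h|^t\operatorname{dist}(h',\mathbb Rh).$$
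For $t=1$ this is the area spanned by $h$ and $h'$. It is a seminorm in $h'$, so errors from different layers add. The exponent $t$ is chosen so that no normalized layer increases $\psi$, while opposite labels remain at $\psi$-distance of order $D^{-1/2}$. A simulation at precision $\epsilon$ costs $\tilde O(\epsilon^{-2})$ bits, which gives the length $\tilde O(D)$.

**Lemma 8 (Two-point inequality).** For entrywise nonnegative vectors $h,h'$ and any matrix $V$,
$$\psi\big(\sigma(Vh);\sigma(Vh')\big)\le\Big(\frac{s_1(V)^2+s_2(V)^2}{b^2}\Big)^{(1+t)/2}\psi(h;h').$$

In the next four lemmas, $\theta\in\Theta_L(D)$ is two-sided.

**Lemma 9 (Separation and rank two).** Suppose that $\theta$ fits $(x,y)$ and $(x',-y)$. Then:

(a) $\psi(h_l(x);h_l(x'))\ge\delta$ for $1\le l<L$;

(b) for $1\le l\le L$, no set $K(z)$ contains both $z_l(x)$ and $z_l(x')$;

(c) $\sum_{l=2}^{L-1}s_3(V_l)^2\le4\ln(2/\delta)$.

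**Lemma 10 (Prototypes).** Every finite set of examples fitted by $\theta$ contains a subset of at most $CD$ *prototypes* with the following property. For each example $(x,y)$ in the set with $|z_k(x)|\ge\tau$, some prototype $(x',y)$ satisfies
$$\operatorname{dist}\big(z_k(x'),[0,z_k(x)]\big)\le\rho(|z_k(x)|).$$

For the points $x_1,\dots,x_n$, define
$$T_l=\max\Big\{1,\max_i|h_l(x_i)|\Big\},\qquad \epsilon=\frac{\tau^{1+t}}{12000\,k^2}.$$
Then $T_0=1$ and $T_{l+1}\le\sqrt2\,T_l$. Let $u_l$ be the direction of a longest $h_l(x_i)$, or any unit vector if $T_l=1$. Let $\ell_0(i)$ be the first $l\le k$ with $|z_l(x_i)|<\tau/4$, or $k$ if there is none.

A sequence $\tilde z_1,\dots,\tilde z_l$ is a *perturbed pass* for $x_i$ if $\tilde z_1=z_1(x_i)$ and
$$|\tilde z_{j+1}-V_{j+1}\sigma(\tilde z_j)|\le\epsilon\,T_j^{-t}\qquad(1\le j<l).$$

**Lemma 11 (Accuracy until exit).** Let $\tilde z_1,\dots,\tilde z_l$ be a perturbed pass for $x_i$, with $l\le\ell_0(i)$. Then:

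(a) $|\tilde z_l-\lambda z_l(x_i)|\le\rho(|z_l(x_i)|)/100$ for some $\lambda\in[0.99,1.01]$;

(b) $|\sigma(\tilde z_l)|\le2T_l$ and $\operatorname{dist}(\sigma(\tilde z_l),\mathbb Ru_l)\le3T_l^{-t}$.

All messages below are self-delimiting binary strings.

**Lemma 12 (Encoding).** The encoder can draw vectors $\tilde z_{l,i}$, matrices $G_l$ with $m_0\le C\log(2n)$ rows, and a message of expected length at most $CD\log^{13}(2nD)$. From the message, the decoder computes vectors $\zeta_{l,i}\in\mathbb R^{m_0}$, for $1\le l\le k$ and $i\in[n]$, such that:

(a) for all $l,i,j$, the map $G_l$ changes norms on $\operatorname{span}(\tilde z_{l,i},z_l(x_j))$ by a factor in $[0.99,1.01]$;

(b) each $i$ is *tracked* with probability at least $3/4$. This means that $(\tilde z_{l,i})_{l\le\ell_0(i)}$ is a perturbed pass for $x_i$, and that
$$|\zeta_{l,i}-G_l\tilde z_{l,i}|\le\rho(|z_l(x_i)|)/100\qquad\text{for all } l\le\ell_0(i).$$

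**Proof of Theorem 7.** Networks that are not two-sided are handled by the two sets $\{i:y_i=1\}$ and $\{i:y_i=-1\}$. So assume that $\theta$ is two-sided.

*The message.* Send the message of Lemma 12, followed by two further items.

- For each $l\le k$, send the common label $y^{(l)}$ of the examples in $J$ with $|z_l|\le3\tau$, or $0$ if there are none. Their pre-activations lie in $K(0)$, so their labels agree.
- For each prototype $(x',y')$ of $J$, send $y'$ and a vector $\zeta'$ within distance $\rho(2^k)/100$ of $G_kz_k(x')$.

Since $|z_k|\le2^{k/2}$ on $\mathcal X$, each prototype costs at most $Cm_0\log(2D)$ bits. The expected total length remains at most $CD\log^{13}(2nD)$.

*The decoder.* For an index $i$, put $r_l=|\zeta_{l,i}|$. Let $\hat\ell$ be the first $l\le k$ with $r_l<\tau/2$, or $k$ if there is none. Accept $i$ if both of the following hold.

- **(A)** $y^{(l)}=y_i$ for every $l\le\hat\ell$ with $r_l\le2\tau$.
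- **(B)** If $\hat\ell=k$ and $r_k>2\tau$, then some prototype with label $y_i$ has $\operatorname{dist}(\zeta',[0,2\zeta_{k,i}])\le2\rho(r_k)$.

Fix a tracked index $i$ and write $z_l=z_l(x_i)$. Lemmas 11 and 12 give
$$\big|r_l-|z_l|\big|\le0.05\max(|z_l|,\tau)\qquad(l\le\ell_0(i)).$$
It follows that $\ell(x_i)\le\hat\ell\le\ell_0(i)$. For $l\le\hat\ell$ it also follows that
$$r_l\le2\tau\ \Rightarrow\ |z_l|\le3\tau,\qquad\qquad r_l>2\tau\ \Rightarrow\ |z_l|>\tau\ \text{ and }\ 0.9\le\frac{\rho(r_l)}{\rho(|z_l|)}\le1.1.\tag{2}$$
When (B) applies, write $\rho=\rho(|z_k|)$ and let $\lambda$ be given by Lemma 11(a) at layer $k$.

*A tracked index in $J$ is accepted.* Condition (A) follows from (2). For (B), Lemma 10 gives a prototype $(x',y_i)$ and $\mu\in[0,1]$ with $|z_k(x')-\mu z_k|\le\rho$. Put $\mu'=\mu/\lambda\le2$. Then $|z_k(x')-\mu'\tilde z_{k,i}|\le1.02\rho$, and so
$$|\zeta'-\mu'\zeta_{k,i}|\le1.1\rho\le2\rho(r_k).$$

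*A tracked index that is accepted is classified correctly.* Let $l=\ell(x_i)$. Suppose first that $r_l\le2\tau$. By (A), some example in $J$ with label $y_i$ has a pre-activation of norm at most $3\tau$ at layer $l$. This vector lies in $K(z_l)$, because $10\rho(|z_l|)\ge10\rho(3\tau)\ge3\tau$.

Suppose instead that $r_l>2\tau$. Then $|z_l|>\tau$, so $l=\hat\ell=k$. By (B), some prototype $(x',y_i)$ and some $\mu\in[0,2]$ satisfy $|\zeta'-\mu\zeta_{k,i}|\le2.2\rho$. Lemmas 12 and 11(a) then give $|z_k(x')-\mu\lambda z_k|\le3\rho$, so $z_k(x')\in K(z_k)$. In both cases $F_{\theta,J}(x_i)=y_i$.

*Amplification.* Send $\lceil C\log(2n)\rceil$ independent messages, and let $E$ be the set of indices accepted by more than half of them. By Hoeffding's inequality, with probability at least $3/4$ every index is tracked in more than half of the runs. By Markov's inequality, with probability at least $3/4$ the total length is at most $CD\log^{14}(2nD)$.

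Fix an outcome with both properties. Then $J\subseteq E$. Each $i\in E$ is both tracked and accepted in some run, so it is classified correctly. Let $\mathcal E$ consist of the two sets above and all sets decoded from strings of at most this length. ∎

**Proof of Main result 3.** Suppose that every labeling of $x_1,\dots,x_n$ is fitted. Apply Theorem 7 to the $2n$ examples $(x_i,\pm1)$. Each labeling defines a set $J$. The sub-network is correct on $J$, and hence wrong on its complement, so $J\in\mathcal E$. Therefore $n\le CD\log^{14}(4nD)$, which gives the upper bound.

For the lower bound, let $x_i=(e_0+e_i)/\sqrt2$ with $e_0,\dots,e_n$ orthonormal. Given labels, put $w=n^{-1/2}\sum_{i:y_i=1}e_i$, so that $|w|\le1$. Then
$$\sqrt{8n}\,\sigma(\langle w,x_i\rangle)-\sqrt2\,\sigma(\langle e_0,x_i\rangle)=y_i.\tag{3}$$
Implement the two terms as parallel chains of neurons, spreading each coefficient evenly over the $L$ layers. Since $u+v\le1+uv$ for $u,v\ge1$, each layer has squared norm at most
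$$(8n)^{1/L}+2^{1/L}\le1+(16n)^{1/L}.$$
This is at most $B^2$ when $n\le D/16$. ∎

**Proof of Main result 4.** Fix $D$ and $\eta\ge8/n$. Consider the event that some $\theta\in\Theta_L(D)$ fits $S$ while $F_{\theta,S}$ has error greater than $\eta$. On this event, that sub-network makes at least $n\eta/2$ errors on an independent sample $S'$ of size $n$ with probability at least $1/2$.

Fix the $2n$ examples, and exchange the $i$-th members of $S$ and $S'$ independently with probability $1/2$. If such a $\theta$ exists after the exchange, Theorem 7 gives a set $E\in\mathcal E$ whose complement has at least $n\eta/2$ elements and lies entirely in $S'$. For a fixed $E$ this has probability at most $2^{-n\eta/2}$. The original event therefore has probability at most $2|\mathcal E|\,2^{-n\eta/2}$.

Apply this to each $D=2^j$ with failure probability $\beta2^{-j-1}$. A union bound proves the first claim.

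For the second claim, let $D=D(\theta)$ and divide the last layer by $\mu$. The new network still fits $S$. For $q=\mu^{-2/L}\ge1$ and $B^2\ge2$, we have $B^2q-1\le(B^2-1)q^2$. So the new network lies in $\Theta_L(D/\mu^4)$. Apply the first claim and (1) to it. ∎

**Proof of Main result 5.** Any feasible network can be rescaled to have equal layer norms. By the arithmetic–geometric mean inequality, $\hat\theta$ therefore minimizes $\prod_l\|W_l\|_F$ among feasible networks. It suffices to exhibit one feasible network in $\Theta_L(D^*)$. Write $N^*=N(\cdot\,;\theta^*)$.

In general, compute $(\sigma(N^*),\sigma(-N^*))$ at layer $L^*$, copy it with $2\times2$ identity matrices, and subtract at the output. The product of squared norms is at most $P^22^{L-L^*+1}$. Since $B^2-1\le(B^2/2)^2$, this network lies in $\Theta_L(\max\{1,4^{1-L^*}P^4\})$.

With a constant coordinate, compute $2\sigma(N^*)-1$ using two parallel branches, each balanced across the $L$ layers. Each layer has squared norm at most
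$$(4P^2)^{1/L}+c_0^{-2/L}\le1+(4P^2/c_0^2)^{1/L}.$$

In both cases $D(\hat\theta)\le2D^*$. Integrating the tail bound in Main result 4 gives the expected error. The sub-networks trained on $S$ and $S^{(i)}$ both output $y$ except with probability $\beta$, which proves stability.

For the converse, let $s=\lfloor P^2/25\rfloor\ge4$. By (3) with $L=2$, every labeling of $s$ such points has a teacher with norm product at most $\sqrt{8s}+\sqrt2\le P$. Give $s-1$ of the points mass $1/\max(n,s)$ each, give the last point the remaining mass, and choose the labels uniformly at random. Each of the first $s-1$ points is absent from $S$ with probability at least $1/4$. Every learning rule therefore has average error at least $(s-1)/(8\max(n,s))$. ∎

#### 3.1.2 Failure without an early exit

**Proof of Main result 6.** Take orthonormal vectors $e_+,e_-,e_1,\dots,e_{4n}$. With probability $1/2$ the example is $(e_+,+1)$. Otherwise it is $((e_-+e_j)/\sqrt2,-1)$, with $j$ uniform in $[4n]$. The teacher is $\sigma(\langle e_+,x\rangle)-\sqrt2\,\sigma(\langle e_-,x\rangle)$.

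Let $J$ be the set of indices $j$ seen in training, and put
$$\kappa=(n+1)^{-1/2},\qquad s=\lceil\ln^2(n+1)\rceil,\qquad \mu=\kappa^{-1/(2s)}.$$
Let the first layer have rows $e_++\sqrt2\kappa\,(e_--\sum_{j\in J}e_j)$ and $\sqrt2\,e_-$. Its squared norm is at most $5$. It sends the positive point to $(1,0)$, seen negative points to $(0,1)$, and unseen negative points to $(\kappa,1)$.

Next apply $s$ layers $\operatorname{diag}(\mu,\mu^{-1})$, then the layer $\begin{pmatrix}1&0\\-1&1\end{pmatrix}$, and then $s$ layers $\operatorname{diag}(\mu^{-1},\mu)$. This block fixes $(1,0)$ and $(0,1)$, whereas
$$(\kappa,1)\mapsto(\sqrt\kappa,\sqrt\kappa)\mapsto(\sqrt\kappa,0)\mapsto(\kappa,0).$$
Finish with identity layers and the readout $(1,-1)$. The network interpolates the training set. It outputs $\kappa>0$ on all unseen negative points, which have total mass at least $3/8$.

Finally, using $\cosh u\le e^{u^2/2}$,
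$$2^{-L}\prod_l\|W_l\|_F^2\le\frac{15}4\cosh(2\ln\mu)^{2s}\le\frac{15}4\exp\Big(\frac{\ln^2(n+1)}{4s}\Big)\le5.$$
Since $B^2-1\le(B^2/2)^2$, the network lies in $\Theta_L(25)$. ∎

## 4 Conclusions, limitations, and future work

The classification capacity of homogeneous ReLU networks with layer norm $B$ is $(B^2-1)^L$, up to logarithms. This quantity stays bounded for minimum-norm solutions as the depth grows. Their first few layers therefore contain a stable and accurate classifier, with no assumption on ranks or on the stability of parameters.

There are three limitations. First, our sub-network uses an early exit and a neighbor readout. El Harzli et al. (2026) read out the leading singular direction of a single layer, and we do not prove their hypothesis for that readout. Second, for the full network we control only confident errors. Main result 6 rules out a depth-free uniform bound on its sign errors, but the networks constructed there are not claimed to be exact minimizers. Third, the universal constants and the exponent $14$ are large, so the bounds describe scaling and are not numerical certificates.

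We also do not know whether the fourth power of $P$ is necessary when the inputs have no bias coordinate.

## References

- N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.
- R. Baldock, H. Maennel and B. Neyshabur. Deep learning through the lens of example difficulty. NeurIPS, 2021.
- P. Bartlett, D. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.
- A. Daniely and E. Granot. Generalization bounds for neural networks via approximate description length. NeurIPS, 2019.
- P. Drineas, R. Kannan and M. Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. SIAM J. Comput., 2006.
- O. El Harzli, Y. Nam, I. Kuzborskij, B. Cuenca Grau and A. Louis. Sufficient conditions for stability of minimum-norm interpolating deep ReLU networks. arXiv:2602.13910, 2026.
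- K. Falconer. The Hausdorff dimension of self-affine fractals. Math. Proc. Cambridge Philos. Soc., 1988.
- N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
- D. Guo, J. Wu and S. M. Yiu. When do early-exit networks generalize? A PAC-Bayesian theory of adaptive depth. arXiv:2604.15764, 2026.
- A. Jacot. Bottleneck structure in learned features: Low-dimension vs regularity tradeoff. NeurIPS, 2023.
- Y. Kaya, S. Hong and T. Dumitras. Shallow-deep networks: Understanding and mitigating network overthinking. ICML, 2019.
- S. Kutin and P. Niyogi. Almost-everywhere algorithmic stability and generalization error. UAI, 2002.
- K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.
- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.
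- M. Sellke. On size-independent sample complexity of ReLU networks. arXiv:2306.01992, 2023.
- O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
- P. Súkeník, M. Mondelli and C. Lampert. Deep neural collapse is provably optimal for the deep unconstrained features model. NeurIPS, 2023.
- N. Timor, G. Vardi and O. Shamir. Implicit regularization towards rank minimization in ReLU networks. ALT, 2023.
- T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.

## Appendix A. Further implications of our results

**The product of norms is always exponential.** Let $\theta$ be two-sided, with norm product $\Pi$. Rescale every layer to norm $\sqrt2$, which multiplies the output by $\gamma=2^{L/2}/\Pi$. Take two fitted points with opposite labels. Their activations span area at most $2$ in the first layer. In the last hidden layer they span area at least $\gamma^2/2$, by the argument for Lemma 9(a). Lemma 8 with $t=1$ gives $\gamma\le2$, that is, $\Pi\ge2^{L/2-1}$.

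**Approximate minimizers.** In Main result 5, the minimum squared norm is at most $L(1+(D^*)^{1/L})$. A feasible network within an additive $\Delta$ of the minimum has average squared layer norm at most $1+(D^*)^{1/L}(1+\Delta/L)$. It therefore lies in $\Theta_L(e^\Delta D^*)$, and the upper bounds hold with $e^\Delta D^*$ in place of $D^*$.

## Appendix B. Additional related work

**Norm-based capacity.** Neyshabur et al. (2015), Golowich et al. (2018) and Sellke (2023) bound Rademacher complexity by the product of Frobenius norms. Their results, and the matching lower bounds, concern real-valued functions. The shattering construction of Neyshabur et al. pads a shallow network with single ReLU units. Such padding preserves shattering around a nonzero threshold but removes one sign of the output, so it does not apply to the sign classifiers studied here. The bounds of Bartlett et al. (2017) and Shamir (2026) require control of the product of operator norms, and have additional factors that grow with depth.

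**Low rank and neural collapse.** Golowich et al. (2018) introduced the idea of cutting a network at an early, nearly rank-one layer. For deep maximum-margin binary classifiers, Timor et al. (2023) bound the harmonic mean of $\|W_l\|_F/\|W_l\|_2$ by roughly $\sqrt2$. Jacot (2023) relates the norm to Jacobian determinants and shows that optimal representations can diverge with depth.

The first step of Lemma 8 says that a ReLU layer acts on two nonnegative vectors as a linear map of no larger norm. This is due to Súkeník et al. (2023), and we include a short proof. The expression $s_1s_2^t$ in the second step is the singular value function of Falconer (1988).

**Compression.** Lemma 12 builds on the randomized descriptions of Daniely and Granot (2019), the sampling of Drineas et al. (2006) and the linear covers of Zhang (2002). The closest construction is that of Shamir (2026), who samples neurons layer by layer, treats leading directions separately, and obtains a description length of order $\epsilon^{-4}$. Our sharp exponent requires $\epsilon^{-2}$, which we obtain by adding randomized multilevel estimation in the style of Rhee and Glynn (2015). Theorem 7 yields a disambiguation of a partial concept class in the sense of Alon et al. (2021).

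**Early exits.** Kaya et al. (2019) observed that later layers can spoil correct early predictions. Baldock et al. (2021) study nearest-neighbor readouts of hidden layers, and Guo et al. (2026) give PAC-Bayesian bounds for early-exit architectures. In our setting, the exits are extracted from an ordinary trained network.

## Appendix C. Omitted proofs

We write $|h\wedge h'|$ for the area of the parallelogram spanned by $h$ and $h'$, so that
$$\psi(h;h')=|h\wedge h'|^t\operatorname{dist}(h',\mathbb Rh)^{1-t}.\tag{4}$$

### C.1 Proof of Lemma 8

Let $P_0$ be the projection onto $\operatorname{span}(h,h')$. We first construct a matrix $M$, with rows in this span, such that
$$Mh=\sigma(Vh),\qquad Mh'=\sigma(Vh'),\qquad \|M\|_F^2\le\|VP_0\|_F^2\le s_1(V)^2+s_2(V)^2.$$

Consider a row $w$ of $VP_0$. If its inner products with $h$ and $h'$ are both nonnegative, keep it. If both are nonpositive, replace it by zero.

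Otherwise, say $\langle w,h\rangle=a>0$ and $\langle w,h'\rangle=-a'<0$. Then $h$ and $h'$ are linearly independent. Their dual basis $f,f'$ in the span satisfies $\langle f,f'\rangle\le0$, because $\langle h,h'\rangle\ge0$. Since $w=af-a'f'$, we have $|w|\ge|af|$. Replace $w$ by $af$. This completes the construction.

The map $M$ multiplies areas by at most $s_1(M)s_2(M)$, and distances to lines by at most $s_1(M)$. By (4), it multiplies $\psi$ by at most $s_1(M)s_2(M)^t$. For fixed $s_1^2+s_2^2$, this product is largest when $s_2^2=ts_1^2$. Hence
$$s_1(M)s_2(M)^t\le\frac{t^{t/2}}{(1+t)^{(1+t)/2}}\|M\|_F^{1+t}=\Big(\frac{\|M\|_F}{b}\Big)^{1+t}.\qquad∎$$

### C.2 Proof of Lemma 9

**(a)** Let $h=h_{L-1}(x)$, and write $h_{L-1}(x')=\lambda h+e$ with $e\perp h$. Both activations are nonnegative, so $\lambda\ge0$. The two outputs $z_L$ have opposite signs and magnitudes at least $\gamma$. Thus $|V_Lh|\ge\gamma$ and $|V_Le|\ge\gamma$, and so
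$$\psi(h;h_{L-1}(x'))=|h|^t|e|\ge(\gamma/b)^{1+t}\ge\delta.$$
Lemma 8 extends this to all earlier hidden layers.

**(b)** Suppose that the two pre-activations lie in $K(z)$. Write them as $u=\lambda z+e$ and $u'=\lambda'z+e'$, with $0\le\lambda'\le\lambda\le4$ and $|e|,|e'|\le10\rho(|z|)$. Let $\mu=\lambda'/\lambda$, or $\mu=0$ if $\lambda=0$. Then $|u'-\mu u|\le20\rho(|z|)$ and $|u|\le14\max(|z|,\tau)$. Therefore
$$|u|^t\,|u'-\mu u|\le280\,\tau^{1+t}<\delta.$$
For $l<L$, the left side is at least $\psi(\sigma(u);\sigma(u'))$, contradicting (a). For $l=L$, the scalars $u$ and $u'$ have opposite signs, so the left side is at least $\gamma^{1+t}=2\delta$. This is again a contradiction.

**(c)** At the first layer, $\psi\le b^{1+t}\le2$. By Lemma 8, layer $l$ multiplies $\psi$ by at most
$$(1-s_3(V_l)^2/2)^{1/2}\le e^{-s_3(V_l)^2/4}.$$
Combine this with (a) at layer $L-1$. ∎

### C.3 Proof of Lemma 10

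Call a finite family of nonnegative vectors *$a$-thin* if $\psi(h;h')\le a$ for all ordered pairs in it. By Lemma 8, normalized layers preserve this property.

**Claim.** Let $t\ge3/4$, $0<\kappa\le1/4$, $\|V\|_F\le b$ and $s_3(V)\le\kappa^2$. Every $a$-thin family splits into at most $C\kappa^{-1}\log(1/\kappa)$ parts whose images under $h\mapsto\sigma(Vh)$ are $C\kappa^{3/4}a$-thin.

*Short vectors.* Zero vectors can be put in any part. For nonzero vectors,
$$\psi(h;h')=|h|^t|h'|\sin\angle(h,h').$$
Let $h_*$ have the largest norm $T$ in the family. Then $\sin\angle(h,h_*)\le a/(T|h|^t)$ for every $h$.

Suppose that $h$ and $h'$ have norms at most $\kappa T$, and let $\mu$ be the smaller norm. Then $\sin\angle(h,h')\le2a/(T\mu^t)$ and $|h|^t|h'|\le\mu^t\kappa T$. So the vectors of norm at most $\kappa T$ form one $2\kappa a$-thin part.

*Reduction to unit vectors.* Split the other vectors into $\lceil\log(1/\kappa)\rceil$ groups, each with norms in an interval $(\nu/2,\nu]$. All angles are at most $\pi/2$. So the normalized vectors of one group form a set $U$ of diameter
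$$r\le\min\{\sqrt2,\ 6a/\nu^{1+t}\}.$$
It suffices to split $U$ into $C/\kappa$ parts within which
$$|\sigma(Vu)\wedge\sigma(Vu')|\le C\kappa r.\tag{5}$$
Indeed, $|\sigma(Vu)-\sigma(Vu')|\le\sqrt2r$, so (4) and (5) bound $\psi$ on the images by $C\kappa^tr$. Restoring the norms multiplies this by at most $\nu^{1+t}$.

*Splitting $U$.* If $|Vu|\le\kappa$ throughout $U$, then (5) holds with a single part. Otherwise, choose $u_0\in U$ such that $z_0=Vu_0$ has norm greater than $\kappa$.

Let $H$ be the span of the two leading left singular vectors of $V$, or the whole output space if that is one-dimensional. Let $z_0'$ be the projection of $z_0$ onto $H$. Then $|z_0-z_0'|\le\kappa^2\le\kappa|z_0|$. Let $H'$ be spanned by $z_0$ and the vectors of $H$ orthogonal to $z_0'$. This space has dimension at most two, and every $v\in H$ is within $\kappa|v|$ of it.

Since $Vu=z_0+V(u-u_0)$, every $Vu$ is within $\sqrt2\kappa r+\kappa^2r\le2\kappa r$ of $H'$. Its projection onto $H'$ lies in the disc of radius $\sqrt2r$ around $z_0$.

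Choose a $\kappa r$-net of the boundary of this disc, with at most $C/\kappa$ points. Every point of the disc is a boundary point multiplied by a number in $[0,1]$. So for each $u$ there are a net point $v$ and $\mu\in[0,1]$ such that
$$\sigma(Vu)=\mu\,\sigma(v)+e,\qquad |e|\le3\kappa r,\qquad |v|\le4.$$
Group the vectors $u$ by their net point. For $u,u'$ in the same group,
$$|\sigma(Vu)\wedge\sigma(Vu')|\le|\sigma(Vu)|\,|e'|+|e|\,|\sigma(v)|\le17\kappa r.$$
This proves the claim.

Now fix $\kappa$ to be a sufficiently small universal constant. Since $\kappa^{-1}\log(1/\kappa)=o(\kappa^{-3/2})$, there is a universal $Q\ge2$ for which the claim gives at most $Q^2$ parts with $(a/Q)$-thin images.

**Choice of prototypes.** If $k=L$, choose for each label an example with the smallest $|z_L|$.

Suppose that $k<L$. For $C_0\ge3$ we have $t=D^{-1/L}\ge3/4$. Put $a=\tau^{1+t}/2$ and $s=\lceil\log_Q(2/a)\rceil$. By Lemma 9(c), at most $4\kappa^{-4}\ln(2/\delta)$ of the layers $2,\dots,k-1$ have $s_3(V_l)>\kappa^2$. Fix $C_0$ large enough that at least $s$ of these layers have $s_3(V_l)\le\kappa^2$, whatever the value of $D$.

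The activations $h_1$ of the examples form a $2$-thin family. Apply the claim at $s$ such layers, and Lemma 8 at the others. This splits the examples into at most
$$Q^{2s}\le Q^2(2/a)^2\le CD$$
parts whose activations $h_{k-1}$ are $a$-thin. From each part, choose an example $x'$ with the smallest $|h_{k-1}|$.

Let $x$ belong to the same part, with $|z_k(x)|\ge\tau$. Orthogonal projection gives $h_{k-1}(x')=\lambda h_{k-1}(x)+e$, with $\lambda\in[0,1]$ and $|e|\le a/|h_{k-1}(x)|^t$. Since $|h_{k-1}(x)|\ge|z_k(x)|/\sqrt2$,
$$|z_k(x')-\lambda z_k(x)|\le\frac{2a}{|z_k(x)|^t}=\rho(|z_k(x)|).$$
Both pre-activations lie in $K(z_k(x))$, so the labels agree by Lemma 9(b). ∎

### C.4 Proof of Lemma 11

Write $g_j=\sigma(\tilde z_j)$, $h_j=h_j(x_i)$ and $z_j=z_j(x_i)$. Since $\psi$ is a seminorm in its second argument, Lemma 8 gives, for every $i'$,
$$\psi(h_{j+1}(x_{i'});g_{j+1})\le\psi(h_j(x_{i'});g_j)+(\sqrt2T_j)^t\,\epsilon T_j^{-t}.$$
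Starting from $g_1=h_1$, we obtain
$$\psi(h_j;g_j)\le2k\epsilon,\qquad\psi(h_j(x_{i'});g_j)\le3\qquad(1\le j\le l).\tag{6}$$

**(a)** The case $l=1$ is immediate. Call $j\ge1$ *large* if $|h_j|\ge\tau/6$. Every $j\le l-2$ is large, because $|z_{j+1}|\ge\tau/4$.

For large $j<l$, write $g_j=\lambda_jh_j+e_j$ with $e_j\perp h_j$. By (6), $|e_j|\le2k\epsilon/|h_j|^t$. Put $w=\max(|z_{j+1}|,\tau)$. Then $|h_j|\ge w/6$ and $T_j\ge w/\sqrt2$, so
$$|\tilde z_{j+1}-\lambda_jz_{j+1}|\le\sqrt2|e_j|+\epsilon T_j^{-t}\le\frac{20k\epsilon}{w^t}=\frac{\rho(|z_{j+1}|)}{600k}.\tag{7}$$
If $\lambda_j\ge0$, applying $\sigma$ gives $|g_{j+1}-\lambda_jh_{j+1}|\le\tau/(600k)$. If $j+1$ is also large, it follows that $|\lambda_{j+1}-\lambda_j|\le1/(100k)$. Since $\lambda_1=1$, induction shows that all these coefficients lie in $[0.99,1.01]$.

If $l-1$ is large, (7) proves (a). Otherwise $|z_l|<\tau$, so $\rho(|z_l|)=\tau$. Take $\lambda=\lambda_{l-2}$, or $\lambda=1$ if $l=2$. Then $|g_{l-1}-\lambda h_{l-1}|\le\tau/(600k)$, and
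$$|\tilde z_l-\lambda z_l|\le\frac{\sqrt2\,\tau}{600k}+\epsilon\le\frac{\tau}{100}.$$

**(b)** By (a), $|g_l|\le1.01T_l+\tau/100\le2T_l$. This also gives the distance bound when $T_l=1$. When $T_l>1$, apply the second inequality in (6) to a longest $h_l(x_{i'})$. ∎

### C.5 Proof of Lemma 12

Put $\Gamma=k+\log(2n)$. A *state* consists of vectors $\phi_1,\dots,\phi_n,\omega$ in a Euclidean space and a number $q>0$, all known to the decoder. Its *valid set* is
$$I=\{i:\ |\phi_i|\le2^kq,\ \operatorname{dist}(\phi_i,\mathbb R\omega)\le q\}.$$

**Step 1: encoding a linear functional.** *Given a state, a vector $\alpha$, and a precision $\nu>0$ known to the decoder, a message of length at most*
$$C\big(1+|\alpha|^2q^2/\nu^2\big)\Gamma\tag{8}$$
*determines a vector $\hat\alpha$ with $|\langle\alpha-\hat\alpha,\phi_i\rangle|\le\nu$ for all $i\in I$.*

If $\omega\ne0$, round the coordinate of $\alpha$ along $\omega/|\omega|$ to the nearest multiple of $\nu/(2^kq)$. This causes error at most $\nu/2$ and costs at most (8).

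Let $\alpha^\perp$ and $\phi_i^\perp$ be the components orthogonal to $\omega$. Start from $v=0$. While some $i\in I$ has $|\langle\alpha^\perp-v,\phi_i^\perp\rangle|>\nu/2$, add $\pm\nu\phi_i^\perp/(2q^2)$ to $v$, using the sign of that inner product. Each update lowers $|\alpha^\perp-v|^2$ by at least $\nu^2/(4q^2)$. So there are at most $4|\alpha|^2q^2/\nu^2$ updates. Send their indices and signs.

**Step 2: encoding one layer.** Let $m=2^M$, $\Lambda\ge2$ and $m\ge4\Lambda^2$. Suppose that we have a state, and a number $p$ known to the decoder with $q\le4\Lambda p$. Suppose that the encoder holds a unit vector $u$ and matrices with $\|A\|_F\le3$ and $0<\|V\|_F\le\sqrt2$. Put $g_i=\sigma(A\phi_i)$.

*There are a random matrix $A'$ with $\|A'\|_F\le3$ and a random message of expected length at most $CmM\Lambda^2\Gamma$. The message determines a state $(\phi',\omega',q')$ in $\mathbb R^m$, with $q'=2\Lambda p$ and valid set $I'$. Each $i\in I$ with*
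$$|g_i|\le2^kp,\qquad\operatorname{dist}(g_i,\mathbb Ru)\le p\tag{9}$$
*satisfies, with probability at least $1-CM/\Lambda^2$,*
$$i\in I',\qquad|A'\phi_i'-Vg_i|\le3\Lambda^2p/\sqrt m.\tag{10}$$

*Sampling neurons.* Draw $j_1,\dots,j_m$ independently from
$$\pi_j=\frac12\Big(\frac{|V_{:,j}|^2}{\|V\|_F^2}+u_j^2\Big).$$
Define the sampling matrix $R$ by $(Rg)_r=g_{j_r}/\sqrt{m\pi_{j_r}}$, and put $\hat A=VR^\top$. Each column of $\hat A$ has squared norm at most $4/m$, so $\|\hat A\|_F\le2$. For every fixed vector $g$, we have $\mathbb E\hat ARg=Vg$ and
$$\mathbb E|Rg|^2\le|g|^2,\qquad\mathbb E|\hat ARg-Vg|^2\le\frac1m\sum_{j:\pi_j>0}\frac{|V_{:,j}|^2g_j^2}{\pi_j}\le\frac{4|g|^2}m.\tag{11}$$

*Correcting one direction.* Let $\chi=Ru$. Its squared norm is an average of $m$ independent variables in $[0,2]$ with mean one. By Chebyshev's inequality and (11), the event
$$\Omega=\big\{|\chi|\ge1/2,\ \ |Vu-\hat A\chi|\le\Lambda/\sqrt m\big\}$$
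has probability at least $1-C/\Lambda^2$. On $\Omega$, set
$$A'=\hat A+(Vu-\hat A\chi)\chi^\top/|\chi|^2.$$
Then $A'\chi=Vu$ and $\|A'-\hat A\|_F\le2\Lambda/\sqrt m\le1$. Outside $\Omega$, set $A'=\hat A$. Send a vector $\omega'$ within $2^{-k}$ of $\chi$, using at most $Cmk$ bits.

*Encoding the sampled neurons.* Let $\alpha_r$ be row $j_r$ of $A$ divided by $\sqrt{m\pi_{j_r}}$. By homogeneity, $(Rg_i)_r=\sigma(\langle\alpha_r,\phi_i\rangle)$. Also $\mathbb E\sum_r|\alpha_r|^2\le9$.

For $0\le s\le M$, let $\hat\alpha_{r,s}$ be the approximation from Step 1 at precision $\nu_s=2^{-s}p/\sqrt m$. Put $f_{r,s}(i)=\sigma(\langle\hat\alpha_{r,s},\phi_i\rangle)$. Draw independent variables $\xi_{r,s}\sim\operatorname{Bernoulli}(4^{-s})$, and define
$$(\phi_i')_r=f_{r,0}(i)+\sum_{s=1}^M4^s\xi_{r,s}\big(f_{r,s}(i)-f_{r,s-1}(i)\big).$$
Send all the bits $\xi_{r,s}$, all approximations at level $0$, and the approximations at levels $s-1$ and $s$ whenever $\xi_{r,s}=1$. By (8), the expected length is at most
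$$CM\Gamma\Big(m+\frac{mq^2}{p^2}\,\mathbb E\sum_r|\alpha_r|^2\Big)\le CmM\Lambda^2\Gamma.$$

For $i\in I$, put $\eta_i=\phi_i'-Rg_i$. Given the sampled indices, the coordinates of $\eta_i$ are independent. Each has mean at most $\nu_M\le p/m$ in absolute value, and variance at most $\sum_{s=1}^M4^s(3\nu_s)^2=9Mp^2/m$. Consequently,
$$\mathbb E|\eta_i|^2\le10Mp^2,\qquad\mathbb E|\hat A\eta_i|^2\le40Mp^2/m.\tag{12}$$

*The error.* Suppose that (9) holds. Write $g_i=\lambda u+g^\perp$, with $|\lambda|\le2^kp$ and $|g^\perp|\le p$. Then $\phi_i'=\lambda\chi+w$, where $w=Rg^\perp+\eta_i$. By (11), (12) and Markov's inequality, with probability at least $1-CM/\Lambda^2$ the event $\Omega$ holds together with
$$|w|\le\Lambda p,\qquad|\hat Aw-Vg^\perp|\le\Lambda p/\sqrt m.$$
On this event, $\operatorname{dist}(\phi_i',\mathbb R\omega')\le(\Lambda+1)p\le q'$ and $|\phi_i'|\le(\sqrt2\cdot2^k+\Lambda)p\le2^kq'$. So $i\in I'$.

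The component along $u$ cancels exactly, because $A'\chi=Vu$. Therefore
$$|A'\phi_i'-Vg_i|=|A'w-Vg^\perp|\le\frac{\Lambda p}{\sqrt m}+\frac{2\Lambda^2p}{\sqrt m},$$
which proves (10).

**Step 3: encoding the first $k$ layers.** Set $\Lambda^2=C_1kM$, where $C_1\ge4$ is a universal constant large enough that the failure probability in Step 2 is at most $1/(4k)$. Let $M\ge1$ be the least integer for which
$$m=2^M\ge324\Lambda^4/\epsilon^2.$$
Since $\epsilon^{-2}\le Ck^4D$ and $k\le C\log(2D)$, we have
$$M\le C\log(2D),\qquad\Lambda^2\le C\log^2(2D),\qquad m\le CD\log^8(2D).$$

For $0\le l<k$, let $p_l$ be the integer power of two in $[3T_l^{-t},6T_l^{-t})$. Send these numbers, using at most $Ck^2$ bits. The inequalities $T_l\le\sqrt2T_{l-1}$ and $T_l^2\le2^k$ give
$$p_{l-1}\le2p_l,\qquad2T_l\le2^kp_l.$$

Start from the state $\phi_i^{(0)}=x_i$, $\omega=0$, $q=2\Lambda p_0$, whose valid set is $I_0=[n]$. Put $A_1=V_1$. For $l=1,\dots,k-1$, apply Step 2 with fresh randomness to the current state, with
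$$(A,V,u,p)=(A_l,V_{l+1},u_l,p_l).$$
This is allowed because $2\Lambda p_{l-1}\le4\Lambda p_l$. It produces $\phi^{(l)}$, $I_l$ and $A_{l+1}$. Define $\tilde z_{l,i}=A_l\phi_i^{(l-1)}$.

Suppose that $l<\ell_0(i)$, that $i\in I_{l-1}$, and that $\tilde z_{1,i},\dots,\tilde z_{l,i}$ is a perturbed pass. Lemma 11(b) gives (9). With conditional probability at least $1-1/(4k)$, we then have $i\in I_l$ and
$$|\tilde z_{l+1,i}-V_{l+1}\sigma(\tilde z_{l,i})|\le18\Lambda^2T_l^{-t}/\sqrt m\le\epsilon T_l^{-t}.$$
Thus, with probability at least $3/4$, the sequence is a perturbed pass up to $\ell_0(i)$, and $i\in I_{l-1}$ for every $l\le\ell_0(i)$. The expected length so far is at most
$$CkmM\Lambda^2\Gamma\le CD\log^{13}(2nD).$$

**Step 4: sketches.** We use the Gaussian Johnson–Lindenstrauss estimate. A matrix with $m_0$ rows and independent $\mathcal N(0,1/m_0)$ entries changes norms on a fixed subspace of dimension at most two by a factor in $[0.99,1.01]$, except with probability $Ce^{-cm_0}$.

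Fix $l$ and take $m_0=\lceil C\log(2n)\rceil$. With probability at least $1/2$, such a matrix $G_l$ works for all $n^2$ subspaces in part (a). By Markov's inequality, $\|G_lA_l\|_F\le6$ with probability at least $3/4$. Choose $G_l$ with both properties.

Encode each row of $G_lA_l$ by Step 1, using the state $\phi^{(l-1)}$ and precision $\epsilon p_{l-1}/\sqrt{m_0}$. The decoder obtains vectors $\zeta_{l,i}$ such that, for $i\in I_{l-1}$,
$$|\zeta_{l,i}-G_l\tilde z_{l,i}|\le\epsilon p_{l-1}\le6\epsilon T_{l-1}^{-t}\le\rho(|z_l(x_i)|)/100.$$
The last inequality uses $\max(|z_l(x_i)|,\tau)\le\sqrt2T_{l-1}$.

Over all layers, this step costs at most $Ckm_0\Lambda^2\Gamma/\epsilon^2\le CD\log^9(2nD)$ bits. Together with Step 3, this proves the lemma. ∎
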